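\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\EU}{\mathbf{EU}}
\newcommand{\qE}{\mathsf{E}}
\newcommand{\qA}{\mathsf{A}}
\DeclareMathOperator{\GPT}{GPT}
\DeclareMathOperator{\MGPT}{MGPT}
\DeclareMathOperator{\Part}{Part}
\DeclareMathOperator{\dAbs}{dAbs}
\DeclareMathOperator{\Imp}{Imp}
\DeclareMathOperator{\basis}{basis}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\post}{post}
\DeclareMathOperator{\pr}{par}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\Next}{Next}
\DeclareMathOperator{\Until}{Until}
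\DeclareMathOperator{\Fin}{Fin}

\begin{document}
\title{\Large\bf Tight Evaluation Bounds for the\\
Generalized Paige-Tarjan Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Paige-Tarjan algorithm ($\GPT$) of Ranzato and Tapparo
refines an abstract model until it is closed under a set $F$ of operators on
sets of states. Their main theorem proves $\GPT$ correct when the lattice of
abstract models satisfies a chain condition and either a backward or a
forward completeness hypothesis. It leaves open the cost of finding a
refiner, for which there can be exponentially many candidates. We show that
the backward hypothesis alone removes this exponential cost. For every such
lattice and every finite set $F$ of operators of arity at most $r$, monotone
or not, the output of $\GPT$ can be computed with $O_r(|F|h^r)$ operator
evaluations, where $h$ is the height of the output in the lattice. Among
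deterministic black-box algorithms this is optimal up to a factor depending
on $r$, already for partitions, and for unary operators the exact worst case
is $|F|(h+1)$. Under the forward hypothesis, exponentially many evaluations
can be necessary. For partitions and disjunctive domains of a finite state
space, we nevertheless obtain polynomial time when the operators are given by
explicit systems of Horn rules. In particular, the coarsest strongly
preserving partition is computable in polynomial time for every language
generated by conjunction, disjunction and a set of CTL operators, with or
without negation.
\end{abstract}

\section{Introduction}

\paragraph*{Motivations.}
Partition refinement computes the smallest quotient of a system that keeps
the distinctions made by a specification language. The algorithm of Paige and
Tarjan~\cite{pt87} does this for Hennessy-Milner logic. Ranzato and
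Tapparo~\cite{rt08} extended its basic version to a scheme, $\GPT$, in which
the language and the kind of abstract model are both parameters. To obtain an
efficient algorithm from this scheme, one must find a small set of arguments
on which it suffices to test the operators of the language. In~\cite{rt08}
this is done by a separate argument for each application. We ask whether the
hypotheses that make $\GPT$ correct already provide such a set.

\paragraph*{The GPT Algorithm.}
An abstract domain is a family of sets of states that is closed under
intersections. Let $\cA$ be a lattice of such domains, and let $\rho(W)$ be
the least domain in $\cA$ that includes a family $W$. A \emph{refiner} of
$A\in\cA$ is a tuple $\vec S$ of members of $A$ such that $f(\vec S)\notin A$
for some $f\in F$.
\[
\begin{array}{|l|}\hline
~\textbf{input}\text{: a domain }A\in\cA;\\
~\textbf{while } A\text{ has a refiner }\textbf{do}\\
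~\qquad\textbf{choose } f\in F\text{ and a tuple }\vec S\text{ over }A
  \text{ with }f(\vec S)\notin A;~\\
~\qquad A:=\rho(A\cup\{f(\vec S)\});\\
~\textbf{endwhile}\\
~\textbf{output}\text{: }A;\hfill\GPT\\\hline
\end{array}
\]
Let $\sS_F(A)$ be the least $F$-closed domain that includes $A$. It need not
belong to $\cA$. In this notation, the main theorem
of~\cite[Theorem~4.4]{rt08} states that $\GPT$ terminates with output
$\rho(\sS_F(A))$, provided that $\cA$ has no infinite chain of strict
refinements and one of the following holds:
\begin{itemize}
\item[(i)] \emph{backward completeness}: $\rho(F(\rho(X)))=\rho(F(X))$ for
every domain $X$;
\item[(ii)] \emph{forward completeness}: $\sS_F(A)\in\cA$ for every
$A\in\cA$.
\end{itemize}
The number of iterations is at most the height $h$ of the output in $\cA$.
The expensive part is the loop condition. A partition of height $h$ has $h+1$
blocks, so an operator of arity $r$ has $2^{r(h+1)}$ candidate refiners.

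\paragraph*{Main Results.}
Let $F$ be a finite set of operators of arity at most $r$, where $r\ge1$.
\begin{itemize}
\item[(1)] Under the chain condition and hypothesis (i), or a weakening of
it, $\rho(\sS_F(A))$ can be computed with at most
\[|F|\,\bigl(1+r\,2^{r(r-1)}h^r\bigr)\]
operator evaluations (Theorem~\ref{main}). Nothing else is assumed about the
lattice, the operators or the state space. For fixed $r$, finite state spaces
and polynomial-time operators, the algorithm runs in polynomial time on
partitions, on disjunctive domains, and on each level of a hierarchy of
non-disjunctive domains (Corollary~\ref{time}).
\item[(2)] Under (i), a deterministic black-box algorithm needs
$|F|(h+1)^r$ evaluations in the worst case. Thus (1) is optimal up to a factor
depending on $r$, and exactly optimal for $r=1$. Under (ii), it may have to
try all $2^{r(h+1)}$ tuples. Both lower bounds hold for partitions
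(Theorem~\ref{lower}).
\item[(3)] If the state space is finite, the domains are disjunctive and the
operators are presented by Horn rules, then one candidate per rule suffices
to find a refiner, even when (i) fails (Theorem~\ref{rules}). This covers all
CTL operators. For languages with conjunction, disjunction and one next,
until or eventually operator built from a quantifier prefix, every case not
covered by our rule systems is coNP-complete (Theorem~\ref{dich}).
\end{itemize}
We also record an elementary necessary and sufficient condition for the
correctness of $\GPT$, and verify it for a language that satisfies neither
(i) nor (ii).

\section{Background}

\subsection{Notation and Preliminaries}
Let $\Sigma$ be a nonempty set of states, possibly infinite. When it is
finite we put $n=|\Sigma|$. An \emph{operator} of arity $\sharp f$ is any map
$f:\wp(\Sigma)^{\sharp f}\to\wp(\Sigma)$. Complement is written
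$\complement$. Inclusion and unary maps extend to tuples componentwise. The
\emph{dual} of $f$ is $\tilde f=\complement\circ f\circ\complement$. For
$W\subseteq\wp(\Sigma)$ let
\[F(W)=\{f(\vec S)\mid f\in F,\ \vec S\in W^{\sharp f}\}.\]
The family $W$ is \emph{$F$-closed} if $F(W)\subseteq W$.

A Kripke structure $(\Sigma,\to,\ell)$ has a total transition relation. The
predecessors and successors of a set $S$ form $\pre(S)$ and $\post(S)$.
States with equal labels form a \emph{label class}. In examples, $124$ stands
for $\{1,2,4\}$.

\subsection{Abstract Domains and Their Abstractions}

\paragraph*{Domains and Shells.}
As in~\cite{cc79}, a \emph{domain} is a family $X\subseteq\wp(\Sigma)$ closed
under arbitrary intersections. In particular $\Sigma\in X$. The least domain
including $W$ is $\cM(W)$; it has at most $2^{|W|}$ members. The least member
of $\cM(W)$ that includes a set $V$ is
\[\mu_W(V)=\textstyle\bigcap\{S\in W\mid V\subseteq S\}.\]
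The \emph{shell} $\sS_F(W)$ is the least $F$-closed domain including $W$. For
finite $\Sigma$, it consists of the sets definable from the atoms $W$ by
conjunction, \emph{true} and the operators in $F$. The partition $\pr(X)$
groups the states that belong to the same members of $X$. Hence
$\pr(\sS_F(W))$ is the coarsest strongly preserving partition for this
language~\cite{rt07}.

\paragraph*{Abstractions.}
An \emph{abstraction} is a collection $\cA$ of domains that is closed under
arbitrary intersections and contains $\wp(\Sigma)$. The map
$\rho(W)=\bigcap\{A\in\cA\mid W\subseteq A\}$ is monotone, extensive and
idempotent. This is the setting of~\cite{rt08}, where an abstraction is a
Galois insertion $(\alpha,\gamma)$: we identify it with the image of
$\gamma$, so that $\rho=\gamma\circ\alpha$ on domains.

Domains are ordered by reverse inclusion in~\cite{rt08}. Keeping that
terminology, we call $\cA$ \emph{DCC} if it has no infinite chain
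$A_0\subsetneq A_1\subsetneq\cdots$. In that case each $A\in\cA$ equals
$\rho(W)$ for a finite $W$, obtained by adding members of
$A\setminus\rho(W)$ to $W$ for as long as possible. The \emph{height} of
$A\in\cA$ is the supremum of the lengths $j$ of chains
$A_0\subsetneq\dots\subsetneq A_j=A$ in $\cA$.

\paragraph*{Examples of Abstractions.}
Let $\Sigma$ be finite. The domains closed under complement form $\Part$.
Such a domain consists of the unions of blocks of a partition, and its height
is the number of blocks minus one. The \emph{disjunctive} domains, closed
under all unions including the empty one, form $\dAbs$.

A set $S$ satisfies the implication $V\Rightarrow s$ if $V\not\subseteq S$ or
$s\in S$. For $d\geq1$, let $\Imp_d$ consist of the families defined by
implications with $|V|\le d$. Then
\[\Part\subseteq\dAbs\subseteq\Imp_1\subseteq\Imp_2\subseteq\cdots.\]
In $\Imp_d$, the domain $\rho(W)$ is defined by all $V\Rightarrow s$ with
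$|V|\le d$ and $s\in\mu_W(V)$. In $\dAbs$ one keeps those with $|V|=1$. In
$\Part$ one keeps those with $|V|=1$ whose converse also holds in $W$. Each
step of a chain loses an implication, so heights in $\Imp_d$ are at most
$n(n+1)^d$.

\section{Correctness of GPT}

For $A\in\cA$, let $A^*$ be the intersection of all $F$-closed members of
$\cA$ that include $A$. It is the least such member. We shall use the
following consequence of (i):
\begin{itemize}
\item[(i$'$)] $F(\rho(X))\subseteq\rho(X\cup F(X))$ for every domain $X$.
\end{itemize}

\begin{lemma}\label{exact}
Let $\cA$ be DCC and $A\in\cA$. Every run of $\GPT$ on $A$ terminates with
output $A^*$. Moreover, $A^*=\rho(\sS_F(A))$ if and only if $\rho(\sS_F(A))$
is $F$-closed. Each of {\rm(i$'$)} and {\rm(ii)} implies this condition.
\end{lemma}
\begin{proof}
Each step strictly enlarges the current domain and keeps it inside $A^*$. The
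run therefore stops at an $F$-closed member of $\cA$ between $A$ and $A^*$,
which must be $A^*$.

Put $X=\sS_F(A)$. Since $X\subseteq A^*$, we have
$A\subseteq\rho(X)\subseteq A^*$. Hence $\rho(X)=A^*$ exactly when $\rho(X)$
is $F$-closed. Under (i$'$), $F(\rho(X))\subseteq\rho(X\cup F(X))=\rho(X)$.
Under (ii), $\rho(X)=X$.
\end{proof}

\section{MGPT: Refinement by Minimal Sets}

\subsection{Bases of a Domain}
Condition (i$'$) suggests evaluating $F$ only on a set of generators of the
current domain. This is unsound, because (i$'$) applies only to families
closed under intersection.

\begin{example}
Take $\cA=\dAbs$ and $F=\{\pre\}$, for which (i) holds~\cite{rt08}. Let
$\Sigma=12345$, with self-loops on $1,2,3$ and transitions $4\to2$, $5\to1$,
$5\to3$. The family $W=\{12,23,1245,2345,\Sigma\}$ is $\pre$-closed, and no
member of $\rho(W)$ separates $4$ from $5$. However, $\pre(12\cap23)=24$, so
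$\rho(W)$ is not $\pre$-closed. \qed
\end{example}

Closing the generators under intersection restores soundness, but it can
produce exponentially many sets. We avoid this by choosing the generators
from the bottom up.

Fix a linear order $\prec$ on $\wp(\Sigma)$ such that $S\subsetneq T$ implies
$S\prec T$. For finite $\Sigma$, order by cardinality and then
lexicographically. For a finite domain $Y$, define
\[\basis(Y)=\{S\in Y\mid S\notin\rho(\{T\in Y\mid T\prec S\})\}.\]

\begin{lemma}\label{size}
Let $S_1\prec\dots\prec S_j$ be the members of $\basis(Y)$. Then $S_i$ is the
least member of $Y\setminus\rho(\{S_1,\dots,S_{i-1}\})$, and
$\rho(\basis(Y))=\rho(Y)$. Moreover, $j$ is at most the height of $\rho(Y)$.
\end{lemma}
\begin{proof}
By induction along $\prec$, every $T\in Y$ lies in
$\rho(\{S_i\mid S_i\preceq T\})$. Together with the definition of the basis,
this gives the first two claims. The domains $\rho(\{S_1,\dots,S_i\})$, for
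$0\le i\le j$, therefore form a strict chain ending in $\rho(Y)$.
\end{proof}

The next lemma is the key step. It shows that no more than $r$ members of a
basis ever have to be considered together.

\begin{lemma}\label{key}
Assume {\rm(i$'$)}. Let $Y$ be a finite domain and $Y\subseteq D\in\cA$.
Suppose that $F(\cM(K))\subseteq D$ for every $K\subseteq\basis(Y)$ with
$|K|\le r$. Then $F(\rho(Y))\subseteq D$.
\end{lemma}
\begin{proof}
Call a domain $Z\subseteq Y$ \emph{good} if $F(Z)\subseteq D$, and \emph{bad}
otherwise. By (i$'$),
\begin{equation}\label{good}
Z\text{ good}\quad\Longrightarrow\quad
F(\rho(Z))\subseteq\rho(Z\cup F(Z))\subseteq D.
\end{equation}
It thus suffices to show that $Y$ is good. Suppose it is not.

Number the members of $Y$ in $\prec$-increasing order by ranks
$\rk(S)=0,1,2,\dots$, and choose a bad domain $Z\subseteq Y$ of minimum
weight $\sum_{S\in Z}2^{\rk(S)}$. A tuple witnessing that $Z$ is bad has at
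most $r$ components, and they generate a bad subdomain of $Z$. By minimality
they generate $Z$. Discarding redundant generators, we get $Z=\cM(K)$, where
$|K|\le r$ and $S\notin\cM(K\setminus\{S\})$ for each $S\in K$.

By hypothesis, some $S\in K$ is not in $\basis(Y)$. Thus $S\in\rho(L)$ for
$L=\{T\in Y\mid T\prec S\}$. Consider the domain
\[Z'=\cM\bigl((K\setminus\{S\})\cup L\bigr)\subseteq Y.\]
We have $K\subseteq\rho(Z')$, and so $Z\subseteq\rho(Z')$. If $Z'$ were good,
\eqref{good} would make $Z$ good. Hence $Z'$ is bad.

A member of $Z'$ is an intersection of its generators. If no generator from
$L$ is used, the member lies in
$\cM(K\setminus\{S\})\subseteq Z\setminus\{S\}$. Otherwise it is a subset of
some $T\prec S$, so it precedes $S$ and lies in $L$. Therefore
$Z'\subseteq(Z\setminus\{S\})\cup L$. The weight of $L$ is $2^{\rk(S)}-1$, so
$Z'$ has smaller weight than $Z$. This is a contradiction.
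\end{proof}

\subsection{The Algorithm}
The algorithm $\MGPT$ (minimal-set $\GPT$) keeps a finite domain $X$ of sets
discovered so far, and a domain $B\in\cA$ of sets whose images have been
accounted for. Each iteration adds to $B$ the least discovered set that is
missing from it.
\[
\begin{array}{|l|}\hline
~\textbf{input}\text{: a finite family }W\text{ with }\rho(W)=A;\\
~X:=\cM(W\cup F(\{\Sigma\}));\quad B:=\rho(\{\Sigma\});\\
~\textbf{while } X\not\subseteq B\textbf{ do}\\
~\qquad G:=\min_\prec(X\setminus B);\quad H:=\basis(X\cap B);\\
~\qquad N:=\{f(\vec S)\mid f\in F,\ K\subseteq H,\ |K|<r,\
 \vec S\in\cM(K\cup\{G\})^{\sharp f},\ G\text{ occurs in }\vec S\};~\\
~\qquad X:=\cM(X\cup N);\quad B:=\rho(B\cup\{G\});\\
~\textbf{endwhile}\\
~\textbf{output}\text{: }B;\hfill\MGPT\\\hline
\end{array}
\]
For unary operators the basis is not needed, and $N=\{f(G)\mid f\in F\}$.

\begin{theorem}\label{main}
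Let $\cA$ be a DCC abstraction over any state space. Let $F$ be a finite set
of operators of arity at most $r$, where $r\geq 1$, that satisfies {\rm(i)}
or just {\rm(i$'$)}. For every $A\in\cA$, $\MGPT$ terminates with output
$\rho(\sS_F(A))$. If this output has finite height $h$, then $\MGPT$ performs
at most $h$ iterations and at most
\[|F|\,\bigl(1+r\,2^{r(r-1)}h^r\bigr)\]
operator evaluations.
\end{theorem}
\begin{proof}
We show that the following hold whenever the loop condition is tested:
\begin{itemize}
\item[(a)] $X$ is a finite domain and $W\subseteq X\subseteq A^*$;
\item[(b)] $B=\rho(X\cap B)$;
\item[(c)] $F(B)\subseteq\rho(X)$.
\end{itemize}
Property (a) holds because $A^*$ is an $F$-closed domain and operators are
applied only to members of $X$. Initially, (b) holds because
$\Sigma\in X\cap B$, and (c) follows from (i$'$) for the domain $\{\Sigma\}$.

Consider an iteration leading from $X,B$ to $X',B'$, and put
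\[Y=(X\cap B)\cup\{G\}.\]
If $T\in X\cap B$, then $T\cap G$ belongs to $X$ and either equals or
precedes $G$. In the latter case it lies in $B$, by the choice of $G$. Hence
$Y$ is a domain. By (b), $\rho(Y)=B'$. Since $Y\subseteq X'\cap B'$, property
(b) is preserved.

To preserve (c), we apply Lemma~\ref{key} to $Y$ and $D=\rho(X')$. A set that
is not generated by its predecessors in $Y$ is not generated by its
predecessors in $X\cap B$. Therefore $\basis(Y)\subseteq H\cup\{G\}$. Let
$K'\subseteq\basis(Y)$ with $|K'|\le r$, let $f\in F$, and let $\vec S$ be a
tuple over $\cM(K')\subseteq Y$.
\begin{itemize}
\item[--] If $G$ does not occur in $\vec S$, then $\vec S$ is a tuple over
$B$, and $f(\vec S)\in\rho(X)\subseteq D$ by (c).
\item[--] If $G$ occurs in $\vec S$, then $G\in K'$, since otherwise
$\cM(K')\subseteq B$. So $K'=K\cup\{G\}$ with $K\subseteq H$ and $|K|<r$, and
$f(\vec S)\in N\subseteq D$.
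\end{itemize}
Lemma~\ref{key} now gives $F(B')\subseteq\rho(X')$.

By (a) and (b), $B\subseteq A^*$. Each iteration strictly enlarges $B$ within
$\cA$. The algorithm thus terminates, after at most $h$ iterations if $h$ is
finite. At the end $X\subseteq B$, so $B=\rho(X)$ by (b), and $B$ is
$F$-closed by (c). Since $A\subseteq B\subseteq A^*$, we get $B=A^*$. By
Lemma~\ref{exact}, this is $\rho(\sS_F(A))$.

It remains to count evaluations. The initialization uses $|F|$. At the start
of an iteration $\rho(X\cap B)=B\subsetneq A^*$, so $|H|\le h-1$ by
Lemma~\ref{size}. There are at most $(|H|+1)^{r-1}\le h^{r-1}$ choices of
$K$. For each of them $|\cM(K\cup\{G\})|\le2^r$, so each operator has at most
$r\,2^{r(r-1)}$ argument tuples in which $G$ occurs. Multiplying by the
number of iterations gives the bound.
\end{proof}

By construction, $X$ stays inside the concrete shell $\sS_F(W)$. The sets $G$
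that generate the output are therefore definable in the language itself, even
if the abstraction uses connectives that the language lacks.

\subsection{Optimality}
A \emph{black-box} algorithm knows $\Sigma$, $\cA$ and the input domain. It
learns about the operators only by evaluating them on tuples of its choice.

\begin{theorem}\label{lower}
Let $q,r,h\ge1$ and $\cA=\Part$. Consider deterministic black-box algorithms
that compute $\rho(\sS_F(A))$.
\begin{itemize}
\item[{\rm(1)}] If the algorithm is correct for all $r$-ary $f_1,\dots,f_q$
satisfying {\rm(i)}, then it makes at least $q(h+1)^r$ evaluations on some
such instance with output height $h$.
\item[{\rm(2)}] If $F$ consists of $\complement$ and arbitrary $r$-ary
$f_1,\dots,f_q$, then {\rm(ii)} holds. A correct algorithm makes at least
$q\,2^{r(h+1)}$ evaluations on some such instance with output height $h$.
\end{itemize}
\end{theorem}
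\begin{proof}
Let $I=\{0,\dots,h\}$ and $\Sigma=I\cup\{t\}$, and let $A$ have the blocks
$\{0,t\},\{1\},\dots,\{h\}$. Run the algorithm with every $f_l$ constantly
$\varnothing$. Its output must be $A$, which has height $h$.

(1) For $\tau:I^r\to\mathbb F_2$, define
\[\lambda_\tau(\vec S)=\sum_{\vec x\in I^r}\tau(\vec x)
  \prod_{i=1}^r\chi_{S_i}(x_i)\in\mathbb F_2,\]
where $\chi_S$ is the characteristic function of $S$. Let $f_\tau(\vec S)$ be
$\{t\}$ if $\lambda_\tau(\vec S)=1$, and $\varnothing$ otherwise.

Any collection $F$ of such operators satisfies (i). Indeed, for a domain $X$,
the $\mathbb F_2$-span of $\{\chi_S\mid S\in X\}$ contains $1$ and is closed
under products. It therefore consists of the characteristic functions of the
members of $\rho(X)$. By multilinearity, $\lambda_\tau$ vanishes on $X^r$ if
and only if it vanishes on $\rho(X)^r$. Finally, $\rho(F(X))$ depends only on
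whether $\{t\}\in F(X)$.

Suppose that some $f_l$ is evaluated fewer than $(h+1)^r$ times. Each
evaluation imposes one homogeneous linear equation $\lambda_\tau(\vec S)=0$
on the $(h+1)^r$ unknowns $\tau(\vec x)$. These equations have a nonzero
solution $\tau$, and replacing $f_l$ by $f_\tau$ leaves the run unchanged.
If $\tau(\vec x)=1$, however, then $f_\tau$ maps the blocks containing
$x_1,\dots,x_r$ to $\{t\}\notin A$. The output $A$ is then wrong.

(2) The shell is closed under complement, so (ii) holds. If some $f_l$ is not
evaluated on some tuple in $A^r$, change its value there to $\{t\}$. The run
is unchanged and its output is wrong. Since $|A|=2^{h+1}$, the bound follows.
\end{proof}

\subsection{Instantiating MGPT}
Theorem~\ref{main} counts evaluations, which is the measure that makes sense
for an arbitrary abstraction. For our three examples the remaining work is
polynomial too.

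\begin{corollary}\label{time}
Fix $r$ and $d$. Let $\Sigma$ be finite, let $\cA$ be $\Part$, $\dAbs$ or
$\Imp_d$, and assume {\rm(i$'$)}. Counting an evaluation as one step, $\MGPT$
can be implemented in time polynomial in $n$, $|W|$ and $|F|$.
\end{corollary}
\begin{proof}
Take $d=1$ for $\Part$ and $\dAbs$. Store $X$ by its list of generators,
which has polynomial length by Theorem~\ref{main} and $h\le n(n+1)^d$. Store
$B$ by the sets $G$ chosen so far, from which its defining implications can
be computed. Then $\mu_X$ and $\mu_B$ are computable in polynomial time. So
is $\mu_{X\cap B}$, by applying them alternately until the set stops growing.

Let $Y$ be a domain and $D\in\cA$ with $Y\not\subseteq D$. The least member
$S$ of $Y\setminus D$ violates a defining implication $V\Rightarrow s$ of
$D$. So does $\mu_Y(V)\subseteq S$, and therefore $S=\mu_Y(V)$. Thus $S$ can
be found among at most $(n+1)^d$ candidates. This operation computes $G$. By
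Lemma~\ref{size}, repeating it computes $H$.
\end{proof}

\begin{example}
Operators that preserve all unions in each argument satisfy (i$'$) for
$\Imp_d$. To see this, let $\vec S$ be a tuple over $\rho(X)$, and let
$V\subseteq f(\vec S)$ with $|V|\le d$. There are $V_i\subseteq S_i$ with
$|V_i|\le d$ and $V\subseteq f(\vec V)$. Since $\mu_X(V_i)\subseteq S_i$, the
set $f(\mu_X(\vec V))\in F(X)$ lies between $V$ and $f(\vec S)$. Hence
$\mu_{F(X)}(V)\subseteq f(\vec S)$, which proves $f(\vec S)\in\rho(F(X))$.

For such operators $\MGPT$ finds, for every $d$ states, the smallest
definable set containing them all. This gives instances beyond partitions and
disjunctive domains, as asked for in the conclusion of~\cite{rt08}. \qed
\end{example}

\paragraph*{The Smaller Half.}
On $\Part$ one may replace $\cM$ by $\rho$ in the two assignments to $X$; the
proof of Theorem~\ref{main} is unaffected. Then $G$ is a block of $X$ that
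lies strictly inside a block $C$ of $B$. Since $C\setminus G\in X\setminus B$,
we have $|G|\le|C|/2$. Afterwards $G$ is a block of $B$, so each state occurs
in at most $\log_2n$ of the sets $G$. Choosing a minimal set thus specializes
to Hopcroft's rule~\cite{hop71}.

\section{Operators Presented by Rules}

By Theorem~\ref{lower}, an efficient algorithm under (ii) needs information
about the operators. We show that an inductive definition is enough. From now
on $\Sigma$ is finite.

A \emph{rule} of sort $j$ is a triple $(\vec V,i,t)$ with
$\vec V\in\wp(\Sigma)^j$, $1\le i\le j$ and $t\in\Sigma$. A tuple $\vec S$
\emph{obeys} it if $\vec V\subseteq\vec S$ implies $t\in S_i$. A \emph{rule
system} is a set of rules of one sort. Its \emph{closure} $c$ maps $\vec S$
to the least tuple above $\vec S$ that obeys every rule. This is the least
model of a propositional Horn formula, so it can be computed in linear
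time~\cite{dg84}. A domain $A$ is \emph{$c$-closed} if $c(A^j)\subseteq A^j$.

\begin{lemma}\label{local}
A disjunctive domain $A$ is $c$-closed if and only if
$c(\mu_A(\vec V))\in A^j$ for every rule $(\vec V,i,t)$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, let $\vec S\in A^j$ and
$\vec Y=c(\vec S)$. Let $Z_i$ be the union of all members of $A$ included in
$Y_i$. Then $\vec Z\in A^j$ and $\vec S\subseteq\vec Z\subseteq\vec Y$.

We claim that $\vec Z$ obeys each rule $(\vec V,i,t)$. If
$\vec V\subseteq\vec Z$, then $\mu_A(\vec V)\subseteq\vec Z$, so the tuple
$\vec T=c(\mu_A(\vec V))$ is included in $c(\vec Y)=\vec Y$. By hypothesis
$\vec T\in A^j$, whence $\vec T\subseteq\vec Z$. Since $\vec T$ includes
$\vec V$ and obeys the rule, $t\in T_i\subseteq Z_i$. This proves the claim.
By minimality of $\vec Y$, we conclude that $\vec Y=\vec Z\in A^j$.
\end{proof}

We call $\mu_A(\vec V)$ the \emph{test} of the rule. The dual map $\tilde c$
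is handled through the disjunctive domain
$\bar A=\{\complement S\mid S\in A\}$, because $A$ is $\tilde c$-closed
exactly when $\bar A$ is $c$-closed. The test of a rule for $\tilde c$ is
therefore $\complement\mu_{\bar A}(\vec V)\in A^j$.

A \emph{presentation} of $F$ on $\cA$ is a finite list of rule systems, each
contributing its closure or the dual of its closure, such that a member of
$\cA$ is $F$-closed exactly when it is closed under all these maps.

\begin{theorem}\label{rules}
Let $\cA\subseteq\dAbs$, and let $F$ have a presentation on $\cA$ with
$R\geq1$ rules in total, of sorts at most $j$. Let $A\in\cA$ and
$k=|\pr(A^*)|$. Then $A^*$, which under {\rm(ii)} equals $\rho(\sS_F(A))$,
can be computed with at most $R(jk+1)$ closure computations.

For fixed $j$, let $M$ be $n$ plus the total size of the rules. The running
time is polynomial in $M$ on $\dAbs$, and is $O(kRM)$ on $\Part$.
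\end{theorem}
\begin{proof}
Scan the rules in rounds. For each rule, compute its test in the current
domain. Unless the test is the same as in the previous round, apply the
corresponding map $c$ or $\tilde c$ to it, add the components of the result
to the domain, and close under $\rho$. Stop after a round that leaves the
domain unchanged.

The current domain stays inside $A^*$, which is closed under all the maps. At
the end every test is mapped into the domain. By Lemma~\ref{local} the domain
is then $F$-closed, so it equals $A^*$.

As the domain grows, a test for $c$ can only shrink and a test for $\tilde c$
can only grow. Its components are unions of blocks of $\pr(A^*)$. It thus
takes at most $jk+1$ values, which gives the first bound.

On $\dAbs$, represent a domain by its implications between single states.
Every round except the last removes one of these at most $n^2$ implications,
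and a round takes polynomial time. On $\Part$, every round except the last
splits a block, so there are at most $k$ rounds. Computing a test, closing it
and splitting the partition take $O(M)$ time.
\end{proof}

\section{Applications}

\subsection{Fragments of CTL and Quantifier Prefixes}\label{prefix}
Consider a finite Kripke structure. For a nonempty word
$w\in\{\qE,\qA\}^*$, let $\Next_w$ be the composition obtained by reading
$\qE$ as $\pre$ and $\qA$ as $\widetilde{\pre}$, with the first letter
outermost. Define
\[\Until_w(S,Z)=\lfp\bigl(\lambda Y.\,Z\cup(S\cap\Next_w(Y))\bigr),
\qquad \Fin_w(Z)=\Until_w(\Sigma,Z).\]
These operators and their duals are the \emph{prefix operators}. Those with
$w\in\qE^*\qA^*$, and their duals, are called \emph{tame}. The words $\qE$
and $\qA$ give all the next, until, release, finally and globally operators
of CTL. The word $\qE\qA$ gives the attractors of games in which a controller
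moves and an environment replies.

For a set $O$ of prefix operators, let $\cL$ be the language generated from
the label classes, \emph{true} and \emph{false} by conjunction, disjunction,
the operators in $O$, and optionally negation. Let $P_\cL$ be its coarsest
strongly preserving partition.

\begin{theorem}\label{dich}
Fix a finite set $O$ of prefix operators. With or without negation:
\begin{itemize}
\item[{\rm(1)}] if all operators in $O$ are tame, then $P_\cL$ is computable
in polynomial time;
\item[{\rm(2)}] if $O$ consists of a single operator that is not tame, then
deciding whether two states lie in the same block of $P_\cL$ is
coNP-complete.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A$ consist of the unions of label classes. Let $F$ consist of $O$,
binary union, and $\complement$ if negation is present. Take $\cA=\Part$ if
negation is present, and $\cA=\dAbs$ otherwise. Then (ii) holds and
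$P_\cL=\pr(A^*)$.

(1) Let $w=\qE^a\qA^b$. For each state $t$ and each $u\in\post^a(\{t\})$, put
$V=\post^b(\{u\})$ and take the rule shown below.
\[
\begin{array}{lll}
\text{operator}&\text{rule}&\text{closure}\\\hline
\Next_w&((V,\varnothing),2,t)&c(S,Z)=(S,\,Z\cup\Next_w(S))\\
\Until_w&((\{t\},V),2,t)&c(S,Z)=(S,\,\Until_w(S,Z))\\
\Fin_w&(V,1,t)&c(Z)=\Fin_w(Z)
\end{array}
\]
The last column is correct because $t\in\Next_w(Y)$ exactly when one of the
sets $V$ associated with $t$ is included in $Y$. In each case a disjunctive
domain is closed under the operator if and only if it is $c$-closed, and
likewise for the duals. The Boolean operators need no rules. Each system has
at most $n^2$ rules, so Theorem~\ref{rules} gives polynomial time.

(2) A run of $\GPT$ has at most $n^2$ steps, and each can be guessed and
checked in polynomial time. Two states are inequivalent exactly when some
initial part of a run separates them. The problem is therefore in coNP.

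For hardness, note that dualizing the operator complements every definable
set and leaves $P_\cL$ unchanged. The dual of $\Next_w$ is obtained by
exchanging $\qE$ and $\qA$ in $w$. It thus suffices to treat $\Next_w$ when
$w$ has the subsequence $\qE\qA\qE$, and $\Until_w$ and $\Fin_w$ when $w$ has
the subsequence $\qA\qE$.

Let $\Gamma=\bigwedge_l\Gamma_l$ be a nonempty CNF with nonempty clauses over
$x_1,\dots,x_v$. Regard the $2v$ literals as independent variables, and put
$\Delta=\bigvee_i(x_i\wedge\bar x_i)$. The CNF is satisfiable if and only if
some set $T$ of literals makes $\Gamma$ true and $\Delta$ false.

The \emph{main states} of our structure are the literals, each having only a
self-loop, and the members of a set $Q$ specified below. Each $s\in Q$
carries a positive formula $\varphi_s$ over the main states. Using one-input
gates as padding, write $\varphi_s$ as a tree of depth $|w|$ whose $i$-th
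level has $\vee$-gates if $w_i=\qE$ and $\wedge$-gates if $w_i=\qA$. The root
is $s$, the other gates are fresh states, the leaves are main states, and
transitions lead from gates to their inputs. Then $s\in\Next_w(Y)$ exactly
when $Y$ makes $\varphi_s$ true. A literal lies in $\Next_w(Y)$ exactly when
it lies in $Y$.

Make $Q$ one label class, and give every other state its own label. If no
tuple over $A$ has an image that splits $Q$, then $A$ is $F$-closed and all
states in $Q$ are equivalent.

For $\Next_w$, let $Q=\{p_1,t\}$, $\varphi_{p_1}=\Delta$ and
$\varphi_t=\Delta\vee\Gamma$. Both formulae have the shape $\vee\wedge\vee$.
The set $\Next_w(S)$ splits $Q$ exactly when the literals in $S$ make
$\Gamma$ true and $\Delta$ false.

For $\Until_w$ and $\Fin_w$, let $Q=\{p_1,\dots,p_v,t\}$,
$\pi=\bigvee_ip_i$, and
\[\varphi_{p_i}=(x_i\vee\pi)\wedge(\bar x_i\vee\pi),\qquad
\varphi_t=\textstyle\bigwedge_l(\Gamma_l\vee\pi).\]
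For $S,Z\in A$, the set $\Until_w(S,Z)$ can split $Q$ only if
$Q\subseteq S\setminus Z$. Assume this, and let $T$ be the set of literals in
$Z$. These are exactly the literals in the fixpoint. If $T$ makes $\Delta$
true, some $p_i$ enters the fixpoint, and then all of $Q$ does. Otherwise no
$p_i$ enters, and $t$ enters exactly when $T$ makes $\Gamma$ true.

In each case, if the CNF is unsatisfiable, no image splits $Q$. If $T$ is the
set of literals of a satisfying assignment, then $\Next_w(T)$, or
respectively $\Fin_w(T)=\Until_w(\Sigma,T)$, separates $t$ from $p_1$. Hence
$t$ and $p_1$ are equivalent exactly when the CNF is unsatisfiable.
\end{proof}

\subsection{A Language outside Both Hypotheses}
Let $\EU=\Until_\qE$, $F=\{\pre,\EU\}$ and $\cA=\dAbs$. The corresponding
language has no disjunction.

\begin{corollary}
For this $F$ and $\cA$, $\GPT$ returns $\rho(\sS_F(A))$ on every finite
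Kripke structure and every disjunctive $A$.
\end{corollary}
\begin{proof}
Let $Y=\sS_F(A)$. The domain $D=\rho(Y)$ consists of the unions of members of
$Y$, and $\varnothing\in Y$. Hence $\mu_D(V)=\mu_Y(V)\in Y$ whenever
$|V|\le1$. In the rules of Section~\ref{prefix} for $w=\qE$, every component
of a premise has at most one state. The tests in $D$ are therefore mapped to
tuples of the form $(S,\pre(S))$ or $(S,\EU(S,Z))$ with $S,Z\in Y$. These lie
in $Y^2\subseteq D^2$. By Lemma~\ref{local}, $D$ is $F$-closed, and
Lemma~\ref{exact} applies.
\end{proof}

\begin{example}
Neither (i) nor (ii) need hold here. Let $\Sigma=123456$, with transitions
$1\to2\to3\to3$, $4\to5\to5$ and $4\to6\to3$. Put
$X=\{\varnothing,14,25,3,\Sigma\}$ and $A=\rho(X)$.

Every set in $X\cup F(X)$ that contains $1$ also contains $4$. Indeed, $X$
separates neither $1$ from $4$ nor $2$ from $5$, and its only member
containing both $1$ and $2$ is $\Sigma$. The same property then holds in
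$\rho(X\cup F(X))$. But $\EU(1245,3)=123$, so (i$'$) and (i) fail.

Every member of $A$ satisfies $\{3,5\}\Rightarrow2$, and intersection, $\pre$
and $\EU$ preserve this implication. Thus $\sS_F(A)$ contains $\{3\}$ and
$\{5\}=25\cap\pre(25)$, but not their union. So (ii) fails. \qed
\end{example}

\section{Related Work}
The closest work is that of Ranzato and Tapparo~\cite{rt08}. Their
Corollary~4.7 allows $\GPT$ to use any subset of the refiners that detects
instability. They supply such subsets for $\pre$, for $\mathrm{EF}$ and,
following Groote and Vaandrager~\cite{gv90}, for $\EU$. Theorem~\ref{main}
derives a small set of candidates from hypothesis (i) itself.
Lemma~\ref{local} extends their argument for $\EU$ on partitions to all rule
systems and all disjunctive domains. The same authors study strong
preservation of fixpoint operators in~\cite{rt06}. We know of no earlier
bound polynomial in the height for arbitrary operators and abstractions.

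Coalgebraic partition refinement~\cite{wdms20,jw23,skk23} gives fast generic
algorithms along a different line. It computes behavioural equivalence of an
explicitly given one-step system. Our operators may be non-monotone or
defined by fixpoints, and our domains need not be partitions. For threshold
distances, Forster et al.~\cite{fsw26} obtain polynomial time from a
solvability assumption on the modalities, which they check in each example.
The specialized algorithms for bisimulation~\cite{pt87},
simulation~\cite{rt10,cec17} and stuttering equivalence~\cite{gjkw17} are
faster than our generic ones, and we do not improve their bounds.

Working with generators up to a closure is familiar from up-to
techniques~\cite{bp13}. Bonchi et al.~\cite{bggp18} relate these techniques
to complete abstract domains and stress that stepwise completeness is only a
sufficient condition. Lemma~\ref{exact} is standard reasoning of that kind;
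see also~\cite{grs00}. The obstacle specific to $\GPT$ is that (i) concerns
only intersection-closed families, and Lemma~\ref{key} is what overcomes it.

Several tools are borrowed. The weight in Lemma~\ref{key} encodes the
multiset ordering of Dershowitz and Manna~\cite{dm79}. The pair $X,B$ follows
the two partitions of Paige and Tarjan. The span argument in
Theorem~\ref{lower} is a finite analogue of Dynkin's $\pi$-$\lambda$ theorem.
The hardness of comparing monotone formulae, on which Theorem~\ref{dich}(2)
builds, is classical~\cite{bhr84}. For $\pre$ alone, the information in
$\Imp_d$ can also be obtained from products of structures, as for least
common subsumers~\cite{bkm99}.

\section{Conclusion and Future Work}
The two hypotheses of the $\GPT$ theorem have very different algorithmic
content. For fixed arity $r$, backward completeness gives a deterministic
worst-case cost of $\Theta(h^r)$ evaluations per operator. Under forward
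completeness, exhaustive search cannot be avoided in general, although on
disjunctive domains a presentation by rules reduces it to one test per rule.
We leave open whether the factor $r\,2^{r(r-1)}$ can be removed, and how much
randomization can save on partitions.

\end{document}
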